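\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium Portfolios under Utility-Variance Analysis of Log Returns:\\ Short Proofs by Conditioning and Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
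\vspace{-0.3in}

\begin{abstract}
Cao, Liang, Wang and Yu studied an investor who weighs the expected exponential utility of log returns against their variance. For a Brownian market with bounded coefficients and nondegenerate volatility, they proved that every admissible time-consistent equilibrium is given by a coupled system of quadratic backward stochastic differential equations (BSDEs). We give a short proof under the same hypotheses. It differentiates an exact identity and needs no Taylor expansion or remainder estimate. The same identity, together with a contraction and a coupling, also yields their approximate equilibrium with error $O(\rho^2)$, where $\rho$ is the correlation between the stock and a scalar factor. Here the factor is uniformly elliptic with bounded Lipschitz coefficients, and the variance weight is constant or a continuous function of time. The argument uses no parabolic PDE theory and dispenses with the additional H\"older and differentiability assumptions of the original result.

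\vspace{0.1in}
\noindent\textbf{Keywords:} Time inconsistency, open-loop equilibrium, quadratic BSDE system, coupling
\end{abstract}

\section{Introduction}

Portfolio theory has two classical criteria, the mean-variance criterion of \citet{Markowitz} and the expected utility criterion of \citet{Merton}. \citet{CLWY} combine them at the level of log returns, building on the mean-variance analysis of \citet{Dai}. If $R^\pi$ is the logarithm of wealth under a strategy $\pi$, their investor evaluates $\pi$ at time $t$ by
\begin{equation}\label{eq:J}
J(t,\pi)=-\frac1\zeta\,\E_t\big[e^{-\zeta(R^\pi_T-R^\pi_t)}\big]-\frac{\gamma_t}{2}\Var_t\big[R^\pi_T-R^\pi_t\big].
\end{equation}
These preferences are time-inconsistent. In the tradition of \citet{Strotz}, one looks for a strategy from which the investor never gains by deviating briefly. The precise notion is the open-loop equilibrium of \citet{HJZ12,HJZ17}.

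This paper gives simpler proofs of the two central results of \citet{CLWY}. Their Theorem 3.1 shows that every equilibrium is given by a two-dimensional quadratic BSDE system. Their Theorem 5.6 provides, in a one-factor model with correlation $\rho$, a strategy that is an equilibrium up to an error $C\rho^2$. We know of no earlier proofs besides theirs.

Their proof of the first result follows \citet{Hamaguchi}. The utility is expanded to second order, and the first-order term is computed by duality. The remainder is bounded through conditional moment estimates for the perturbation. A diagonal subsequence is then extracted, and finally the size of the perturbation is sent to zero. We observe instead that adding a constant to the strategy on $[t,t+\eps)$ adds $L_{t+\eps}-L_t$ to the log return, where $L$ is a single It\^o process that depends on neither $t$ nor $\eps$. Since the utility is exponential, the change in $J$ is then expressed \emph{exactly} by one conditional mean and two conditional variances of increments of fixed processes. Their derivatives are a drift and two rates of quadratic variation, which It\^o's formula supplies.

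Their proof of the second result rests on the existence theory and gradient bounds for quasilinear parabolic equations in \citet{LSU}. We construct the strategy by Banach's fixed point theorem, applied directly to strategies. We obtain the gradient bound by running two independent copies of the factor until they meet. This bound holds for every bounded measurable feedback, so the extra regularity in their Assumption 5.2 is not needed. Taking $\rho=0$ recovers their existence theorem for independent noises.

Several ingredients come from earlier work. The martingales in \eqref{eq:M} are those of \citet{CLWY}, and the first of them goes back to \citet{Horst} and \citet{Hamaguchi}. Conditioning at the end of the deviation is the usual route to the extended HJB equation in Markovian models \citep{BKM}. It is applied to the variance by \citet{BC} and also by \citet{CLWY}. Lemma \ref{lem:diff} identifies the forward derivatives of \citet{Nelson}; for related differentiation results see \citet[Lemma 3.4]{HJZ17} and \citet[Lemma 3.3]{Hamaguchi}. \citet{Czichowsky} uses a contraction on strategies for the mean-variance problem. Gradient bounds by coupling are classical; see \citet{LR}, \citet{PW} and \citet{PP}. Our contribution is to assemble these ideas into short proofs. Everything beyond textbook stochastic calculus is proved below.

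Section \ref{sec:form} sets up the problem, and Section \ref{sec:nec} proves the necessary condition. Sections \ref{sec:factor} and \ref{sec:approx} construct and verify the approximate equilibrium. Section \ref{sec:concl} contains closing remarks, and Appendix \ref{app} proves an integrability lemma.

\medskip
\noindent\textbf{Notations}: Fix $T>0$. The filtration $(\mathcal F_t)_{t\le T}$ is the augmented one generated by Brownian motions $B$ and $\bar B$ with $\md\langle B,\bar B\rangle_t=\rho\,\md t$, where $\rho\in[-1,1]$. We write $\E_t$ and $\Var_t$ for mean and variance given $\mathcal F_t$. All processes are progressively measurable, and relations between integrands hold $\md t\otimes\md\mP$-a.e.
\begin{itemize}
\item $H_{\rm BMO}$ consists of the processes $\pi$ with $\|\pi\|_{\rm BMO}^2:=\sup_\tau\|\E_\tau\int_\tau^T\pi_s^2\,\md s\|_\infty<\infty$, where $\tau$ runs over stopping times.
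\item For an It\^o process $V$, we denote its drift by $DV$, and put $\Gamma V:=\md\langle V\rangle/\md t$ and $V^*:=\sup_{t\le T}|V_t|$.
\item For $1\le q<\infty$, $\cH^q$ is the usual space of It\^o processes with $\int_0^T|DV_s|\,\md s+\langle V\rangle_T^{1/2}\in L^q$. For $V\in\cH^q$, the Burkholder--Davis--Gundy (BDG) inequality shows that $V^*\in L^q$ and that $V-\int_0^\cdot DV_s\,\md s$ is a martingale.
\end{itemize}

\section{Problem Formulation}\label{sec:form}

The setting is that of \citet{CLWY}. A bond pays interest at rate $r$, and a stock follows $\md S=S(\mu\,\md t+\sigma\,\md B)$. In \eqref{eq:J}, $\zeta>0$ is a constant and $\gamma_t>0$. The following assumption is always in force.

\begin{assumption}\label{ass:market}
The processes $r,\mu,\sigma,\sigma^{-1}$ are bounded, with $\mu>r>0$ and $\sigma>0$.
\end{assumption}

Put $\theta=(\mu-r)/\sigma$. If a fraction $\pi$ of wealth is held in the stock and $u:=\sigma\pi$, then log wealth $R=R^\pi$ satisfies
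\[
\md R_s=a(s,\pi_s)\,\md s+u_s\,\md B_s,\qquad a(s,\pi_s):=r_s+\theta_su_s-\tfrac12u_s^2 .
\]

\begin{definition}
For $p>1$, $\Pi_p$ is the set of $\pi\in H_{\rm BMO}$ such that $\E_t[e^{-p\zeta(R_T-R_t)}]<\infty$ a.s.\ for each $t<T$. The admissible strategies are the elements of $\Pi:=\bigcup_{p>1}\Pi_p$.
\end{definition}

\begin{definition}\label{def:eq}
Write $\pi^{t,\eps,\eta}:=\pi+\eta\mathbf 1_{[t,t+\eps)}$. A strategy $\pi\in\Pi$ is an approximate time-consistent equilibrium with error $\Xi$ if
\[
\limsup_{\eps\downarrow0}\frac{J(t,\pi^{t,\eps,\eta})-J(t,\pi)}{\eps}\le\Xi\quad\text{a.s.}
\]
for every $t\in[0,T)$ and every bounded $\mathcal F_t$-measurable $\eta$. It is a time-consistent equilibrium if this holds with $\Xi=0$.
\end{definition}

Our results do not depend on how the null sets for different $\eps$ are handled. Theorem \ref{thm:nec} uses the inequality along one sequence only, and Theorem \ref{thm:approx} comes from a deterministic bound for each $\eps$.

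The next lemma contains all the integrability that we need.

\begin{lemma}\label{lem:int}
\textup{(i)} If $V\in\cH^{q_1}$, $W\in\cH^{q_2}$ and $1/q=1/q_1+1/q_2\le1$, then $VW\in\cH^q$.

\textup{(ii)} Let $\pi\in H_{\rm BMO}$, and let $V$ be an It\^o process with $|DV|\le C(1+|\pi|)$ and $\Gamma V\le C$ for some constant $C$. Then $R^\pi$, $V$ and $e^V$ belong to every $\cH^q$.
\end{lemma}
\begin{proof}
This follows from the H\"older and John--Nirenberg inequalities; the details are in Appendix \ref{app}.
\end{proof}

Given $\pi\in\Pi$ and a bounded process $v$, let $L:=R^{\pi+v/\sigma}-R^\pi$, so that
\begin{equation}\label{eq:L}
\md L=v\big(\theta-u-\tfrac12v\big)\md s+v\,\md B .
\end{equation}
Lemma \ref{lem:int}(ii) applies to every multiple of $L$. If $v=\sigma\eta$ on $[t,T]$, then the log return of $\pi^{t,\eps,\eta}$ over $[t,T]$ is
\begin{equation}\label{eq:return}
R_T-R_t+L_{t+\eps}-L_t .
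\end{equation}
In particular, H\"older's inequality shows that $\pi\in\Pi_p$ implies $\pi^{t,\eps,\eta}\in\Pi_{p'}$ for $1<p'<p$.

\section{The Necessary Condition for Time-Consistent Equilibria}\label{sec:nec}

The following is Theorem 3.1 of \citet{CLWY}.

\begin{theorem}\label{thm:nec}
Let Assumption \ref{ass:market} hold, let $p>1$, and let $\pi\in\Pi_p$ be a time-consistent equilibrium. There exist continuous adapted processes $Y,\tilde Y$ and processes $Z^1,Z,\tilde Z^1,\tilde Z$ with the following properties.
\begin{enumerate}
\item $(e^{-\zeta(R+Y)})^*\in L^p$, $\tilde Y^*\in L^2$, and $Z^1,Z,\tilde Z^1,\tilde Z$ are a.s.\ square integrable on $[0,T]$.
\item With $u=\sigma\pi$,
\begin{equation}\label{eq:BSDE}
\left\{\begin{aligned}
\md Y&=\Big(\frac\zeta2|Z^1+u+\rho Z|^2+\frac{\zeta(1-\rho^2)}2|Z|^2-a(s,\pi)\Big)\md s+Z^1\md B+Z\,\md\bar B, & Y_T&=0,\\
\md\tilde Y&=-a(s,\pi)\,\md s+\tilde Z^1\md B+\tilde Z\,\md\bar B, & \tilde Y_T&=0.
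\end{aligned}\right.
\end{equation}
\item The strategy satisfies
\begin{equation}\label{eq:pi}
\sigma\pi=\frac{e^{-\zeta Y}\theta-\zeta e^{-\zeta Y}(Z^1+\rho Z)-\gamma(\tilde Z^1+\rho\tilde Z)}{(\zeta+1)e^{-\zeta Y}+\gamma}.
\end{equation}
\end{enumerate}
\end{theorem}

We first construct these processes for an arbitrary $\pi\in\Pi_p$. Set
\begin{equation}\label{eq:M}
M_t:=\E_t[e^{-\zeta R_T}],\qquad \tilde M_t:=\E_t[R_T],\qquad Y:=-\tfrac1\zeta\log M-R,\qquad \tilde Y:=\tilde M-R .
\end{equation}
Admissibility at $t=0$ gives $e^{-\zeta R_T}\in L^p$, and Lemma \ref{lem:int} gives $R\in\cH^2$. By the Doob and BDG inequalities, $M\in\cH^p$ and $\tilde M,\tilde Y\in\cH^2$. Since $M$ is continuous and strictly positive, martingale representation provides a.s.\ square integrable processes $Z^1,Z,\tilde Z^1,\tilde Z$ with
\begin{equation}\label{eq:rep}
\md M=-\zeta M\big((Z^1+u)\,\md B+Z\,\md\bar B\big),\qquad
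\md\tilde M=(\tilde Z^1+u)\,\md B+\tilde Z\,\md\bar B .
\end{equation}
When $|\rho|=1$ we have $B=\rho\bar B$, and we choose $Z^1=\tilde Z^1=0$. It\^o's formula for $\log M$ turns \eqref{eq:rep} into \eqref{eq:BSDE}. Thus assertions 1 and 2 hold for every $\pi\in\Pi_p$.

Write $A:=e^{-\zeta Y}$ and $\Lambda:=(\zeta+1)A+\gamma$, and let $w$ be the right-hand side of \eqref{eq:pi}. It remains to show that $u=w$ at an equilibrium. We use two lemmas. The first computes the gain from a deviation exactly.

\begin{lemma}\label{lem:exact}
Let $\pi\in\Pi$, let $v$ be bounded, define $L$ by \eqref{eq:L}, and put $N:=Me^{-\zeta L}$. Then $N\in\cH^1$. If $v=\sigma\eta$ on $[t,T]$, then
\begin{equation}\label{eq:exact}
J(t,\pi^{t,\eps,\eta})-J(t,\pi)=-\frac{A_t}{\zeta N_t}\E_t[N_{t+\eps}-N_t]
-\frac{\gamma_t}2\Big(\Var_t[\tilde M_{t+\eps}+L_{t+\eps}]-\Var_t[\tilde M_{t+\eps}]\Big).
\end{equation}
Moreover, $DN=-\zeta Nk$ and $\Gamma(\tilde M+L)-\Gamma\tilde M=2\tilde k$, where
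\[
k:=v\big(\theta-\zeta(Z^1+\rho Z)-(\zeta+1)(u+\tfrac12v)\big),\qquad
\tilde k:=v\big(\tilde Z^1+\rho\tilde Z+u+\tfrac12v\big),
\]
and these processes satisfy
\begin{equation}\label{eq:gain}
Ak-\gamma\tilde k=\Lambda v\big(w-u-\tfrac12v\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $M\in\cH^p$, Lemma \ref{lem:int} gives $N\in\cH^1$. Insert \eqref{eq:return} into \eqref{eq:J} and condition on $\mathcal F_{t+\eps}$. The expectation becomes
\[
e^{\zeta(R_t+L_t)}\,\E_t\big[M_{t+\eps}e^{-\zeta L_{t+\eps}}\big]=\frac{A_t}{N_t}\E_t[N_{t+\eps}],
\]
whereas for $\pi$ it equals $A_t$. The variance becomes $\Var_t[\tilde M_{t+\eps}+L_{t+\eps}]+\E_t\big[\Var_{t+\eps}[R_T]\big]$, whereas for $\pi$ it is the same expression without $L$. This proves \eqref{eq:exact}. By \eqref{eq:L}, \eqref{eq:rep} and It\^o's formula,
\begin{align*}
DN&=N\Big(-\zeta v\big(\theta-u-\tfrac12v\big)+\tfrac12\zeta^2v^2+\zeta^2v(Z^1+u+\rho Z)\Big)=-\zeta Nk,\\
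\Gamma(\tilde M+L)-\Gamma\tilde M&=2v(\tilde Z^1+u+\rho\tilde Z)+v^2=2\tilde k .
\end{align*}
Finally, \eqref{eq:gain} follows from the definition of $w$.
\end{proof}

The second lemma differentiates the terms of \eqref{eq:exact}.

\begin{lemma}\label{lem:diff}
Let $V\in\cH^1$. For a.e.\ $t$, the following limits hold in probability as $\eps\downarrow0$:
\[
\frac1\eps\E_t[V_{t+\eps}-V_t]\to DV_t,\qquad\text{and, if }V\in\cH^2,\qquad \frac1\eps\Var_t[V_{t+\eps}]\to\Gamma V_t .
\]
\end{lemma}

\begin{proof}
Let $b$ be the positive or the negative part of $DV$. Apply Lebesgue's differentiation theorem to the paths of $b$ and to $s\mapsto\E[b_s]$. By Fubini's theorem, for a.e.\ $t$ the averages $\eps^{-1}\int_t^{t+\eps}b_s\,\md s$ tend to $b_t$ a.s., and their means tend to $\E[b_t]<\infty$. By Scheff\'e's lemma they converge in $L^1$. Applying $\E_t$ gives the first limit.

If $V\in\cH^2$, then $V^2\in\cH^1$ and
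\[
\Var_t[V_{t+\eps}]=\E_t[V^2_{t+\eps}-V_t^2]-2V_t\,\E_t[V_{t+\eps}-V_t]-\big(\E_t[V_{t+\eps}-V_t]\big)^2 .
\]
After division by $\eps$, this tends to $D(V^2)_t-2V_t\,DV_t=\Gamma V_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $\eta$ be a real constant, and take $v=\sigma\eta$ on all of $[0,T]$. Then $N\in\cH^1$ and $L,\tilde M\in\cH^2$ depend on neither $t$ nor $\eps$. By Lemmas \ref{lem:exact} and \ref{lem:diff}, for a.e.\ $t$,
\begin{equation}\label{eq:limit}
\frac{J(t,\pi^{t,\eps,\eta})-J(t,\pi)}\eps\ \longrightarrow\ \Lambda_tv_t\big(w_t-u_t-\tfrac12v_t\big)\quad\text{in probability.}
\end{equation}
At an equilibrium this limit is nonpositive. The choices $\eta=\pm1/n$ give $|w-u|\le\sigma/(2n)$ for every $n$, so $u=w$.
\end{proof}

\begin{remark}
Lemma 3.4 of \citet{CLWY} writes the difference of variances in \eqref{eq:exact} as $2\E_t\int_t^{t+\eps}\tilde k_s\,\md s$. That expression leaves out the contribution of the drift of $L$, which is random in general. By Lemma \ref{lem:diff}, the omission does not affect the limit \eqref{eq:limit}.
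\end{remark}

\section{The BSDE System in the Incomplete Factor Model}\label{sec:factor}

From now on the market is driven by a scalar factor,
\[
\md X_s=m(s,X_s)\,\md s+\nu(s,X_s)\,\md\bar B_s,\qquad X_0=x_0 .
\]

\begin{assumption}\label{ass:factor}
The coefficients $r,\mu,\sigma$ are Borel functions of $(s,X_s)$, and these functions obey the bounds of Assumption \ref{ass:market}. The Borel functions $m,\nu$ are bounded and Lipschitz in $x$ uniformly in $s$, and $\nu^2\ge1/\lambda$ for some $\lambda>0$. The weight $\gamma$ is a positive continuous deterministic function on $[0,T]$.
\end{assumption}

These are Assumptions 4.1 and 4.2 of \citet{CLWY}, who treat $\gamma$ as a constant in this part of their work. Their candidate strategy is obtained by dropping the $Z$-terms from \eqref{eq:pi}. It is defined through the system
\begin{equation}\label{eq:approx}
\left\{\begin{aligned}
\md Y&=\Big(\frac\zeta2|u+\rho Z|^2+\frac{\zeta(1-\rho^2)}2|Z|^2-a(s,\pi)\Big)\md s+Z\,\md\bar B,\qquad Y_T=0,\\
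\md\tilde Y&=-a(s,\pi)\,\md s+\tilde Z\,\md\bar B,\qquad\tilde Y_T=0,\\
u&=\sigma\pi=\frac{e^{-\zeta Y}\theta}{(\zeta+1)e^{-\zeta Y}+\gamma}.
\end{aligned}\right.
\end{equation}

\begin{proposition}\label{prop:exist}
Under Assumption \ref{ass:factor}, for every $\rho\in[-1,1]$ the system \eqref{eq:approx} has exactly one solution with $Y$ and $\tilde Y$ bounded. Its components are the processes \eqref{eq:M}--\eqref{eq:rep} of an admissible strategy $\pi^\rho$, with $Z^1=\tilde Z^1=0$. Moreover, $Y,\tilde Y,Z,\tilde Z$ are bounded by a constant independent of $\rho$.
\end{proposition}

Let $K:=\sup_{s,x}\theta(s,x)$, and let $\mathcal U$ be the set of processes $u$ with values in $[0,K]$. Constants $C$ below may change from line to line, but they depend neither on $\rho$, nor on $u\in\mathcal U$, nor on the starting point of the factor. For $u\in\mathcal U$ the coefficients of $R$ are bounded, so
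\begin{equation}\label{eq:bounds}
\E_t\big[e^{c(R_T-R_t)}\big]\le C(c)\quad(c\in\mathbb R),\qquad|\tilde Y|\le C,\qquad e^{-\zeta\tilde Y}\le A\le C .
\end{equation}
The lower bound on $A_t=\E_t[e^{-\zeta(R_T-R_t)}]$ is Jensen's inequality. Hence $|Y|\le C$, and $u/\sigma\in\Pi_p$ for all $p>1$. By Lemma \ref{lem:int}, $A=Me^{\zeta R}\in\cH^2$.

We call $u\in\mathcal U$ a \emph{feedback} if $u_s$ is a Borel function of $(s,X_s)$ with values in $[0,K]$. The next lemma replaces the parabolic gradient estimate.

\begin{lemma}\label{lem:coupling}
Let Assumption \ref{ass:factor} hold and let $u$ be a feedback. Then $A_s$ and $\tilde Y_s$ are Borel functions of $(s,X_s)$, $Z^1=\tilde Z^1=0$, and $|Z|+|\tilde Z|\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: Markov property.} Let $V$ be either $A$ or $\tilde Y$. The equation for $(X,R)$ has bounded Borel coefficients that do not involve $R$, and it has a unique strong solution from every starting point. Its solutions therefore form a Borel strong Markov family \citep[Chapter 6]{SV}. So there is a Borel function $h$, with $h(T,\cdot)$ constant, such that
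\begin{equation}\label{eq:markov}
V_\tau=h(\tau,X_\tau)
\end{equation}
for every starting point $(t,x)$ of the factor and every stopping time $\tau\in[t,T]$. In particular, $Y$ and $\tilde Y$ are functionals of $\bar B$. They are thus independent of $B-\rho\bar B$ and have zero covariation with it, which says $(1-\rho^2)Z^1=(1-\rho^2)\tilde Z^1=0$. With our convention for $|\rho|=1$, we get $Z^1=\tilde Z^1=0$.

\emph{Step 2: $h$ is Lipschitz in $x$.} There is an equivalent probability under which the drifts of both $V$ and $X$ are bounded by $C$. For $V=\tilde Y$ it is $\mP$. For $V=A$, equation \eqref{eq:BSDE} gives
\[
\md A=\zeta A\Big(r+\theta u-\frac{\zeta+1}2u^2\Big)\md s-\zeta AZ\,\big(\md\bar B+\zeta\rho u\,\md s\big),
\]
and we take the Girsanov measure under which $\bar B+\zeta\rho\int u\,\md s$ is a Brownian motion.

Take independent copies $(X,V)$ and $(X',V')$, started at time $t$ from $x>x'$, each under this probability. In the rest of this step, drifts and expectations refer to the product measure. Put $\Delta:=X-X'$ and $\tau:=\inf\{s\ge t:\Delta_s=0\}\wedge T$. Given either copy, $\tau$ is a stopping time for the other, so \eqref{eq:markov} yields $V_\tau=V'_\tau$. Since $V$, $V'$ and their drifts are bounded, optional stopping gives
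\[
|h(t,x)-h(t,x')|\le C\,\E[\tau-t].
\]
We have $|D\Delta|\le C$ and, by independence, $\Gamma\Delta\ge2/\lambda$. For a sufficiently large constant $\kappa$, the process $G_s:=e^{-\kappa\Delta_s-(s-t)}$ therefore satisfies
\[
DG\ge G\,(\kappa^2/\lambda-C\kappa-1)\ge0 .
\]
As $\Delta\ge0$ on $[t,\tau]$, $G$ is a bounded submartingale there, and $\E[e^{-(\tau-t)}]\ge\E[G_\tau]\ge e^{-\kappa(x-x')}$. Consequently
\[
e^{-T}\,\E[\tau-t]\le\E\big[1-e^{-(\tau-t)}\big]\le\kappa(x-x'),
\]
and $|h(t,x)-h(t,x')|\le C|x-x'|$.

\emph{Step 3: the bound on $Z$ and $\tilde Z$.} Return to $\mP$. By \eqref{eq:markov} and Step 2, $\Var_t[V_{t+\eps}]\le C\Var_t[X_{t+\eps}]$. Since $V,X\in\cH^2$, Lemma \ref{lem:diff} gives $\Gamma V\le C\nu^2$. It remains to note that $\Gamma\tilde Y=\tilde Z^2$, $\Gamma A=\zeta^2A^2Z^2$, and $A\ge1/C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Indicate dependence on $u\in\mathcal U$ by a superscript, and define $\Phi:\mathcal U\to\mathcal U$ by
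\[
\Phi(u):=\frac{\theta A^u}{(\zeta+1)A^u+\gamma}.
\]
The set $\mathcal U$ is complete for the norm $\|u\|_\beta:=\operatorname*{ess\,sup}_{t,\omega}e^{\beta t}|u_t|$, where $\beta>0$. Combine the inequality $|e^x-e^y|\le(e^x+e^y)|x-y|$ with Cauchy--Schwarz, \eqref{eq:bounds} and the It\^o isometry. This gives
\[
|A^u_t-A^{u'}_t|^2\le C\,\E_t\big|(R^u_T-R^u_t)-(R^{u'}_T-R^{u'}_t)\big|^2
\le C\,\E_t\int_t^T|u_s-u'_s|^2\md s\le\frac C\beta e^{-2\beta t}\|u-u'\|_\beta^2 .
\]
Also $|\Phi(u)-\Phi(u')|\le(K/\min\gamma)\,|A^u-A^{u'}|$. Hence $\Phi$ is a contraction for large $\beta$ and has a unique fixed point $u$.

By Lemma \ref{lem:coupling}, the iterates $\Phi^n(0)$ are feedbacks. So is $u$, up to a null set, as one sees by taking the upper limit of the corresponding Borel functions. Lemma \ref{lem:coupling}, \eqref{eq:BSDE} and \eqref{eq:bounds} now show that $\pi^\rho:=u/\sigma$ yields a solution of \eqref{eq:approx} with the stated bounds.

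Conversely, take any solution with $Y$ and $\tilde Y$ bounded. Its $u$ lies in $\mathcal U$. By It\^o's formula, $e^{-\zeta(R+Y)}$ and $R+\tilde Y$ are local martingales, and their suprema are integrable. They therefore equal $M^u$ and $\tilde M^u$. Thus $u=\Phi(u)$, which proves uniqueness.
\end{proof}

\section{The Approximate Time-Consistent Equilibrium}\label{sec:approx}

We now prove Theorem 5.6 of \citet{CLWY}, without their Assumption 5.2. The case $\rho=0$ is their Theorem 4.4.

\begin{theorem}\label{thm:approx}
Under Assumption \ref{ass:factor} there is a constant $C$ with the following property. For every $\rho\in[-1,1]$, the strategy $\pi=\pi^\rho$ is admissible, and
\[
\limsup_{\eps\downarrow0}\frac{J(t,\pi^{t,\eps,\eta})-J(t,\pi)}\eps\le C\rho^2\quad\text{a.s.}
\]
for every $t\in[0,T)$ and every bounded $\mathcal F_t$-measurable $\eta$. In particular, when $\rho=0$ it is a time-consistent equilibrium.
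\end{theorem}

\begin{proof}
Admissibility is part of Proposition \ref{prop:exist}. Since the bound is claimed for every $t$, we use a quantitative substitute for Lemma \ref{lem:diff}. If $DV$ and $\Gamma V$ are bounded, then for $s\in[t,t+\eps]$,
\begin{equation}\label{eq:quant}
\E_t\big|e^{V_s-V_t}-1\big|=O(\eps^{1/2}),\qquad
\Var_t[V_{t+\eps}]=\E_t\int_t^{t+\eps}\Gamma V_s\,\md s+O(\eps^{3/2}),
\end{equation}
with deterministic constants. Indeed, the drift part of an increment is $O(\eps)$, and its martingale part has conditional $L^2$ norm $O(\eps^{1/2})$. Both claims then follow from Cauchy--Schwarz, using $|e^x-1|\le|x|(1+e^x)$ for the first.

Apply Lemma \ref{lem:exact} with $v=\sigma\eta\mathbf 1_{[t,T]}$. By Proposition \ref{prop:exist}, the processes $k,\tilde k,A$ and the coefficients of $R,L,\tilde M$ are bounded. With $V=-\zeta(R+L)$ we have $N=Ae^V$, so the first term on the right of \eqref{eq:exact} equals $\E_t\int_t^{t+\eps}e^{V_s-V_t}A_sk_s\,\md s$. Use \eqref{eq:quant} for $V$, $\tilde M$ and $\tilde M+L$, together with the continuity of $\gamma$. We obtain
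\[
J(t,\pi^{t,\eps,\eta})-J(t,\pi)=\E_t\int_t^{t+\eps}\big(A_sk_s-\gamma_s\tilde k_s\big)\md s+o(\eps),
\]
where the error has a deterministic bound. Finally, $w-u=-\rho(\zeta AZ+\gamma\tilde Z)/\Lambda$ by \eqref{eq:approx}. Completing the square in \eqref{eq:gain} gives
\[
Ak-\gamma\tilde k\le\frac\Lambda2(w-u)^2=\rho^2\,\frac{(\zeta AZ+\gamma\tilde Z)^2}{2\Lambda}\le C\rho^2 .
\]
By Proposition \ref{prop:exist}, this $C$ is independent of $t$, $\eta$ and $\rho$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Both theorems come from one formula: a deviation $v$ improves the objective at the rate $\Lambda v(w-u-v/2)$. At an equilibrium this rate is never positive, which forces $u=w$. For $\pi^\rho$ the gap $w-u$ is $O(|\rho|)$, so the largest possible rate is $O(\rho^2)$. We have not revisited the constrained problem in Section 4.2 of \citet{CLWY}, and we make no claim about the existence of exact equilibria when $\rho\ne0$.

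{\small
\setlength{\bibsep}{2pt}
}

\appendix
\section{The John--Nirenberg Inequality and the Proof of Lemma \ref{lem:int}}\label{app}

The John--Nirenberg inequality \citep[Theorem 2.2]{Kazamaki} states that if $\delta>0$ and $\delta\|\pi\|^2_{\rm BMO}<1$, then
\begin{equation}\label{eq:JN}
\E\Big[\exp\Big(\delta\int_0^T\pi_s^2\,\md s\Big)\Big]\le\frac1{1-\delta\|\pi\|_{\rm BMO}^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:int}]
(i) The product rule and the Kunita--Watanabe inequality give
\begin{align*}
\int_0^T|D(VW)|\,\md s&\le V^*\int_0^T|DW|\,\md s+W^*\int_0^T|DV|\,\md s+\langle V\rangle_T^{1/2}\langle W\rangle_T^{1/2},\\
\langle VW\rangle_T^{1/2}&\le V^*\langle W\rangle_T^{1/2}+W^*\langle V\rangle_T^{1/2}.
\end{align*}
By H\"older's inequality, each term on the right lies in $L^q$.

(ii) By \eqref{eq:JN}, $\int_0^T\pi^2\,\md s$ has moments of all orders, so $R^\pi$ and $V$ lie in every $\cH^q$. Since $c|\pi|\le\delta\pi^2+c^2/(4\delta)$ for every $c$, \eqref{eq:JN} also shows that $\int_0^T|DV|\,\md s$ has exponential moments of all orders. So does the supremum of the absolute value of the martingale part of $V$, because its quadratic variation is bounded. Hence $e^{V^*}$ lies in every $L^q$. The formulas $D(e^V)=e^V(DV+\frac12\Gamma V)$ and $\Gamma(e^V)=e^{2V}\Gamma V$, with H\"older's inequality, now give $e^V\in\cH^q$.
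\end{proof}

\end{document}
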